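# Nonadaptivity of Bandwidths Read from the Fourier Modulus in Flat-Top Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bandwidth of a flat-top kernel regression estimator is often chosen from a plot of the modulus of the sample Fourier transform. We ask whether any rule of this kind can adapt to the smoothness of a nonperiodic function, assuming an equispaced design, Gaussian errors, and integrated squared error over an interior interval. The answer is negative. For each such rule there is one nonrandom bandwidth sequence whose maximal risk is as small, up to a constant factor, on every sufficiently large Hölder ball of every order $\beta\ge1$. Polynomial detrending does not help, whereas tapering restores the optimal rates over any bounded range of $\beta\ge 1$. The main tool is a total variation bound for zero flipping in the presence of noise.

## 1 Introduction

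Consider observations $Y_j=r(x_j)+\epsilon_j$ at the points $x_j=(j-1/2)/n$, $j=1,\dots,n$, where $r:[0,1]\to\mathbb R$ is unknown. A vector $y\in\mathbb R^n$ will be identified with the step function equal to $y_j$ on $((j-1)/n,j/n]$. Functions on $[0,1]$ are extended by zero, and $\check f(s)=\int f(x)e^{isx}dx$. In this notation the estimator of Gasser and Müller [5] is
$$\hat r_h=K_h*Y,\qquad K_h(x)=h^{-1}K(x/h).$$

McMurry and Politis [7] take for $K$ a flat-top kernel, whose Fourier transform is smooth and equals one near the origin. The interior bias is then $O(h^\beta)$ whenever $r$ has $\beta$ derivatives, so the kernel can be chosen without knowing $\beta$. The right bandwidth still depends on $\beta$. Their practical advice is to plot $|\check Y(s)/\check Y(0)|$ and to take $h$ inversely proportional to the frequency at which the plot becomes negligible.

This advice has good precedents. Politis [8] proved that the analogous rule adapts in density and spectral density estimation, under decay conditions on the relevant transform; see also Berg and Politis [3]. For periodic regression, Parseval's identity makes the integrated risk a function of the moduli of the Fourier coefficients, and unbiased risk estimation in the manner of Rice [9] needs only the periodogram.

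On an interval, however, the endpoints give $\check r$ a tail of order $1/|s|$ even when $r$ is analytic. A threshold rule may mistake this tail for roughness. One might expect a more careful reader of the plot to allow for it, since the tail has a simple form. This raises the question of the present paper: *can the bandwidth be read from the plot at all?*

We show that, in the worst case and for Gaussian errors, it cannot. Over Hölder classes of order at least one, no function of the plot improves the order of the risk over a bandwidth fixed in advance. The failure also occurs at fixed functions. A cubic polynomial has a companion with only about three derivatives whose plot has almost the same distribution for all large $n$.

The examples use a classical fact from phase retrieval. Replacing a zero of $\check r$ by its complex conjugate preserves both $|\check r|$ on the real line and the supporting interval; see Akutowicz [1], Walther [11], and Beinert and Plonka [2]. This alone does not answer the question, because the noise is added before the modulus is taken. The law of the plot therefore depends on the phase of $\check r$, already through the covariance of the cross term in $|\check Y|^2$. The new step is to show that flipping a nearly real zero hardly changes this law, even when it changes $r$ by much more than the noise level. We know of no earlier bound of this type, nor of a lower bound for this class of regression bandwidth rules.

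Section 2 states the general results, and Section 3 gives examples. Section 4 shows that tapering removes the difficulty. The proofs are collected in Section 5.

## 2 Convergence Rates

Two assumptions are in force throughout.

**Assumption 1** *The design is $x_j=(j-1/2)/n$, and the errors are independent $N(0,\sigma^2)$, with $\sigma>0$ known.*

**Assumption 2** *The function $\lambda=\check K$ is even and infinitely differentiable, and $0\le\lambda\le1$. It equals $1$ on $[-c,c]$ for some $c\in(0,1)$, and vanishes outside $[-1,1]$.*

Assumption 2 covers the kernel constructed in [7].

Fix a nondegenerate compact interval $J\subset(0,1)$, and put
$$\ell_n(h,r)=\int_J(\hat r_h-r)^2dx,\qquad R_n(\hat h,r)=E\,\ell_n(\hat h,r).$$
Let $\|\cdot\|_{(\beta)}$ be the Hölder norm of order $\beta$ on $[0,1]$, which for integer $\beta$ is the $C^\beta$ norm. Write $R_n(\hat h;\beta,L)$ for the supremum of $R_n(\hat h,r)$ over $\|r\|_{(\beta)}\le L$. The minimax rate on this ball is $n^{-2\beta/(2\beta+1)}$ (Stone [10]), and $h=n^{-1/(2\beta+1)}$ attains it.

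**Definition 1** Fix an integer $d\ge0$. Let $\Pi Y$ be the vector of residuals from the least squares polynomial of degree less than $d$, with $\Pi Y=Y$ if $d=0$. The *plot* is the function $s\mapsto|(\Pi Y)^\vee(s)|$ on $\mathbb R$, and its law is denoted by $P_{n,r}$. A *plot rule* is a sequence of bandwidths $\hat h_n>0$, each a measurable and possibly randomized function of the plot.

Any formalization of the recommendation in [7] is a plot rule with $d=0$. The plot determines all the sums $\sum_j(\Pi Y)_j(\Pi Y)_{j+l}$, so rules based on the correlogram of the residuals are included as well.

For $\zeta=\xi+i\eta$ with $\xi>0$, and for real $f$, define a function on $[0,1]$ by
$$A_\zeta f(x)=f(x)+\frac{4\eta}{\xi}\operatorname{Re}\Big[\zeta\int_0^xe^{i\zeta(u-x)}f(u)\,du\Big].\tag{1}$$
If $\check f(\zeta)=0$, then, as verified in Section 5,
$$(A_\zeta f)^\vee(s)=\frac{(s-\bar\zeta)(s+\zeta)}{(s-\zeta)(s+\bar\zeta)}\,\check f(s).\tag{2}$$
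Thus $A_\zeta$ flips the zeros $\zeta$ and $-\bar\zeta$ across the real axis, and leaves $|\check f|$ unchanged on that axis.

**Theorem 1** *Let $r\in C^1[0,1]$ be orthogonal to the polynomials of degree less than $d$, with $r(0)=1$ and $\|r'\|_\infty\le M$. For a positive integer $k$, put*
$$\omega=\omega_k(r)=\frac1k+|r(1)-1|+\sup_{0\le x\le1,\ |s-2\pi k|\le2}\Big|\int_0^xe^{isu}r'(u)\,du\Big|,$$
*where $s$ is complex. If $\omega$ is small enough, then $\check r$ has exactly one zero $\zeta_0=\xi_0+i\eta_0$ in the disc $|s-2\pi k|<1$, and $\zeta_0=2\pi k+O(\omega)$. The function $r^*=A_{\zeta_0}r$ satisfies*
$$r^*(x)=r(x)+\frac{4\eta_0}{\xi_0}\{\sin2\pi kx+O(\omega)\}\tag{3}$$
*uniformly on $[0,1]$. For every $n$, the total variation distance obeys*
$$\mathrm{TV}(P_{n,r},P_{n,r^*})\le C\Big(\omega+\frac k{\sqrt n}\Big).\tag{4}$$
*All constants depend only on $M$, $d$ and $\sigma$.*

The full data distinguish $r$ from $r^*$ as soon as $|\eta_0|/k$ is large compared with $n^{-1/2}$. The plot can miss an oscillation whose amplitude is a small multiple of $1/k$. This is the largest order compatible with a bounded derivative, which explains the range of $\beta$ in the main result.

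**Theorem 2** *For every plot rule $\hat h_n$ there is a nonrandom sequence $t_n\in[1,n^{1/3}]$ with the following property. For every $\beta\ge1$, every $L\ge L_0(\beta,d)$, and all $n\ge n_0$,*
$$R_n(\hat h_n;\beta,L)\ \ge\ C^{-1}\Big(\frac{t_n}n+t_n^{-2\beta}\Big)\ \ge\ C^{-2}R_n(1/t_n;\beta,L).$$
*The sequence $t_n$ does not depend on $\beta$ or $L$. The constants $C$ and $n_0$ do not depend on the rule.*

The rates simultaneously attainable by plot rules on these balls are therefore exactly those attainable without looking at the data. For two classes the loss can be written down.

**Corollary 3** *Let $1\le\beta_1<\beta_2$ and $L_i\ge L_0(\beta_i,d)$. Then, with the infimum taken over all plot rules,*
$$\inf_{\hat h_n}\ \max_{i=1,2}\ n^{2\beta_i/(2\beta_i+1)}R_n(\hat h_n;\beta_i,L_i)\asymp n^\gamma,\qquad \gamma=\frac{4\beta_1(\beta_2-\beta_1)}{(2\beta_1+1)^2(2\beta_2+1)}.$$

Nothing is claimed here for $\beta<1$, or for other designs and error distributions.

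## 3 Examples of Functions with the Same Plot

In this section $d=0$. The transform of $r(x)=e^{ax}$ vanishes at $2\pi k+ia$, and (1) gives
$$r^*(x)=e^{ax}\{1+4b\sin2\pi kx+4b^2(1-\cos2\pi kx)\},\qquad b=\frac a{2\pi k}.$$
For instance, take $k\asymp n^{1/7}$ and $a=1/k$. Both functions then have bounded second derivatives, and they differ by order $n^{-2/7}$, far above the noise level. Nevertheless the laws of their plots merge.

This pair changes with $n$. Flipping infinitely many zeros gives a pair that does not.

**Theorem 4** *Let $d=0$, $r_0(x)=1+x^2(1-x)$, and $0<\kappa\le1/4$. There is a function $r_1$, with $\|r_1\|_{(\beta)}<\infty$ for all $\beta<3$, such that:*

*(i) $|\check r_1|=|\check r_0|$ on $\mathbb R$, and $\mathrm{TV}(P_{n,r_0},P_{n,r_1})\le\kappa$ for all large $n$.*

*(ii) For each $y\in(0,1/3]$ there is a constant $C$ such that, for all large $n$, every plot rule satisfies*
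$$R_n(\hat h_n,r_0)\ge C^{-1}n^{y-1}\qquad\text{or}\qquad R_n(\hat h_n,r_1)\ge C^{-1}n^{-6y}.$$

Suitable nonrandom bandwidths give risk at most $n^{-1+o(1)}$ at $r_0$, and at most $n^{-6/7+o(1)}$ at $r_1$. Taking $y=6/49$ shows that every plot rule loses a factor of at least $n^{6/49-o(1)}$ at one of the two functions.

## 4 Tapering

The estimator is not at fault, and a different plot suffices to tune it. Let $w$ be infinitely differentiable with compact support in $(0,1)$, with $0\le w\le1$ and $w=1$ on a neighborhood of $J$. Write
$$\|f\|_{u,v}^2=\frac1{2\pi}\int_{u<|s|\le v}|\check f(s)|^2ds.$$
Fix $\alpha\in(0,1/3)$, and let $\mathcal T$ consist of the numbers $2^jn^\alpha$, $j\ge0$, that do not exceed $\sqrt n$. Let $\hat t$ be the smallest $t\in\mathcal T$ such that
$$\|wY\|_{u,2u}\le2\sigma\sqrt{u/n}\quad\text{for all }u\in\mathcal T\text{ with }u\ge t,$$
or the largest element of $\mathcal T$ if there is none. This is a version of Lepski's method [6] that uses only $|(wY)^\vee|$.

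**Theorem 5** *If $\beta\ge1$ and $\alpha<1/(2\beta+1)$, then $R_n(c/\hat t;\beta,L)=O(n^{-2\beta/(2\beta+1)})$ for every $L$.*

The taper enters only the choice of bandwidth; $\hat r_h$ is still computed from the original data.

## 5 Technical Proofs

Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, and $\sigma_n=\sigma/\sqrt n$. An $O(\cdot)$ term that is a function is measured in $L^2$ unless it is called uniform.

We first verify (2). The function $g(x)=\int_0^xe^{i\zeta(u-x)}f(u)\,du$ satisfies $g'=f-i\zeta g$ and $g(0)=0$. If $\check f(\zeta)=0$, then $g(1)=0$ too. Hence $g$ and $\bar g$, restricted to $[0,1]$, have transforms $i\check f/(s-\zeta)$ and $i\check f/(s+\bar\zeta)$. Substitution in (1) gives (2). It also follows that $A_\zeta$ preserves $f(0)$ and $f(1)$ in this case.

For $f\in C^1[0,1]$ and any $\zeta$ with $\xi>0$, integration by parts gives
$$A_\zeta f=f-\frac{4\eta}\xi\operatorname{Im}W_\zeta,\qquad W_\zeta(x)=e^{-i\zeta x}\Big[f(0)+\int_0^xe^{i\zeta u}f'(u)\,du\Big],\qquad W_\zeta'=-i\zeta W_\zeta+f'.\tag{5}$$

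PROOF OF THEOREM 1: The idea is to flip the corresponding zero of the *data*. This leaves the plot unchanged, and it will be shown to carry the law of the data under $r$ close to their law under $r^*$. Let $D=\{|s-2\pi k|<1\}$ and $D_2=\{|s-2\pi k|\le2\}$.

*Step 1: Location of the zeros.* There is an absolute constant $\gamma_0>0$ with the following property. Suppose $F$ is entire and $|2\pi ikF(s)-(e^{is}-1)|\le\gamma\le\gamma_0$ on $D_2$. Then $F$ has exactly one zero $z$ in $D_2$. It lies in $D$, and $z=2\pi k+O(\gamma)$. Moreover, on $D_2$,
$$g_F(s):=\frac{2\pi kF(s)}{s-z}=\frac{e^{is}-1}{i(s-2\pi k)}+O(\gamma).\tag{6}$$
The statements about $z$ follow from Rouché's theorem. Equation (6) holds on the boundary circle, hence inside by the maximum principle. Consequently $|g_F|$ is bounded above and away from zero on $D$, and $g_F'$ is bounded there.

Integration by parts shows that this applies to $F=\check r$ with $\gamma=O(\omega)$. This gives the assertions about $\zeta_0$, and then (3) follows from (5). By (5), $r^*$ has a bounded derivative. By (2), it is orthogonal to the polynomials of degree less than $d$.

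Put $\theta=k\sigma_n$ and $\delta=\omega+\theta$. In proving (4) we may assume that $\delta$ is small. Then $k$ and $n$ are large, and $k/n=O(\sigma_n\delta)$.

Let $H$ be the space of step functions orthogonal to the polynomials of degree less than $d$, and extend $\Pi$ to the orthogonal projection of $L^2[0,1]$ onto $H$. Approximating $f$ by its cell averages gives
$$\|\Pi f-f\|\le C\Big(\|f'\|_\infty/n+\max_{l<d}|\langle f,x^l\rangle|\Big).\tag{7}$$
Under $r$ we have $\Pi Y=m+\sigma_nZ$, where $Z$ is standard Gaussian on $H$ and $m=r+O(1/n)$. Under $r^*$ the mean is $m^*=r^*+O(1/n)$.

Let $G$ be the set of $y\in H$ such that $2\pi k|\check y-\check r|\le\gamma_0/2$ on $D_2$. Then (6) applies to $F=\check y$ for every $y\in G$. Cauchy's formula on the circle $|s-2\pi k|=3$ gives $E\sup_{D_2}|\check Z|\le C$. By Markov's inequality, under $r$,
$$P(\Pi Y\notin G)=O(\theta).\tag{8}$$

*Step 2: Flipping a vector.* For $\zeta=\xi+i\eta\in D$, let $V_\zeta=\{y\in H:\check y(\zeta)=0\}$ and $\nu=e^{i\zeta/n}$. With $p_y(z)=\sum_jy_jz^{j-1}$ we have
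$$\check y(s)=p_y(e^{is/n})\,\frac{e^{is/n}-1}{is}.$$
So for $y\in V_\zeta$ the polynomial $p_y$ is divisible by $(z-\nu)(z-\bar\nu)$. Let $U_\zeta y$ be the vector whose polynomial is $Bp_y$, where
$$B(z)=\frac{(1-\nu z)(1-\bar\nu z)}{(z-\nu)(z-\bar\nu)},\qquad B(e^{is/n})=\frac{\sin\frac{s-\bar\zeta}{2n}\,\sin\frac{s+\zeta}{2n}}{\sin\frac{s-\zeta}{2n}\,\sin\frac{s+\bar\zeta}{2n}}.\tag{9}$$
Since $|B|=1$ on the unit circle, $U_\zeta$ is a linear isometry of $V_\zeta$ onto $V_{\bar\zeta}$, and $y$ and $U_\zeta y$ have the same plot.

Partial fractions show that the Taylor coefficients of $B$ at zero are $b_0=|\nu|^{-2}=1+O(1/n)$ and, for $1\le l\le n$,
$$b_l=-2\operatorname{Re}\Big[\frac{(1-|\nu|^2)(1-\nu^2)}{\nu-\bar\nu}\,\nu^{-l-1}\Big]=\frac{4\eta}{n\xi}\operatorname{Re}\big[\zeta e^{-i\zeta l/n}\big]+O(k/n^2).$$
Comparing $(U_\zeta y)_j=\sum_{i\le j}b_{j-i}y_i$ with (1), we obtain
$$\|U_\zeta y-A_\zeta y\|\le C(k/n)\|y\|\quad(y\in V_\zeta).\tag{10}$$
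Directly from (1), $\|A_\zeta f-f\|\le C|\eta|\,\|f\|$ for all $f$.

*Step 3: Comparison of the two means.* For $\zeta\in D$, write $|\zeta-\zeta_0|=\theta\tau$ and $\delta_\tau=\delta(1+\tau)$. Then $|\zeta-2\pi k|$ and $|\eta|$ are $O(\delta_\tau)$.

The orthogonal complement of $V_\zeta$ in $H$ is spanned by
$$u_1=\Pi(\sqrt2\operatorname{Re}e^{i\zeta x}),\qquad u_2=\Pi(\sqrt2\operatorname{Im}e^{i\zeta x}).$$
By (7), their Gram matrix is $\Gamma_\zeta=(\int_0^1e^{-2\eta x}dx)I+O(\delta)$. It is uniformly positive definite on $D$, and equals $I+O(\delta_\tau)$. Also $u_i=e_i+O(\delta_\tau)$, where $e_1=\sqrt2\cos2\pi kx$ and $e_2=\sqrt2\sin2\pi kx$. The same statements hold for $\bar\zeta$.

Let $P_\zeta$ be the orthogonal projection onto $V_\zeta$, and put
$$\Delta=\|m-P_\zeta m\|,\qquad\Delta^*=\|m^*-P_{\bar\zeta}m^*\|.$$
By (6) and (2), both $|\check r(\zeta)|$ and $|(r^*)^\vee(\bar\zeta)|$ have the form $(\sigma_n\tau/2\pi)\{1+O(\delta_\tau)\}$. Here the factor in braces is also bounded above and away from zero. In view of the form of $\Gamma_\zeta$, both $\Delta$ and $\Delta^*$ equal
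$$\frac{\sqrt2\,\sigma_n\tau}{2\pi}\{1+O(\delta_\tau)\}+O(1/n),$$
with the same proviso. Therefore
$$\Delta\le C\sigma_n(1+\tau),\qquad\frac{\Delta^2}{\sigma_n^2}\ge\frac{\tau^2}C-C,\qquad|\Delta^2-\Delta^{*2}|\le C\sigma_n^2\delta(1+\tau)^3.\tag{11}$$

We claim that
$$\|U_\zeta P_\zeta m-P_{\bar\zeta}m^*\|\le C\varrho,\qquad\varrho:=\sigma_n\delta(1+\tau)^2.\tag{12}$$
Put $v=m-P_\zeta m$. By Step 2 and (11),
$$U_\zeta P_\zeta m=A_\zeta r-v+O(\varrho).$$
The vector $v$ is a combination of $u_1,u_2$ with coefficients $O(\Delta)$. So it is within $O(\varrho)$ of the same combination of $e_1,e_2$. Next, (5) gives
$$A_\zeta r-r^*=-4\Big(\frac\eta\xi-\frac{\eta_0}{\xi_0}\Big)\operatorname{Im}W_\zeta-\frac{4\eta_0}{\xi_0}\operatorname{Im}(W_\zeta-W_{\zeta_0}).$$
The terms on the right satisfy
$$\frac\eta\xi-\frac{\eta_0}{\xi_0}=O(\sigma_n\tau),\qquad W_\zeta=e^{-2\pi ikx}+O(\delta_\tau),\qquad\frac{\eta_0}{\xi_0}=O(\delta/k),\qquad W_\zeta-W_{\zeta_0}=O(\theta\tau).$$
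It follows that
$$U_\zeta P_\zeta m-m^*=a_1e_1+a_2e_2+O(\varrho),\qquad a_i=O(\sigma_n(1+\tau)).$$
Now apply $P_{\bar\zeta}$. It fixes $U_\zeta P_\zeta m$, and $\|P_{\bar\zeta}e_i\|=O(\delta_\tau)$. This proves (12).

*Step 4: Change of variables.* Let $\Omega\supset G$ be the open set of $y\in H$ for which $\check y$ has exactly one zero $\zeta(y)$ in $D$, counted with multiplicity, and none on $\partial D$. The differential of $\zeta(\cdot)$ at $y$ is $f\mapsto-\check f(\zeta)/\check y'(\zeta)$. The coarea formula [4, Section 3.2] gives, for measurable $\Phi\ge0$,
$$\int_\Omega\Phi(y)\,dy=\int_D\int_{V_\zeta\cap\Omega}\Phi(y)\,j_\zeta(y)\,dy\,d\zeta,\qquad j_\zeta(y)=\frac{2|\check y'(\zeta)|^2}{\sqrt{\det\Gamma_\zeta}}.\tag{13}$$
Here $d\zeta$ is area measure, and the inner integral uses Lebesgue measure on $V_\zeta$.

Let $\pi_r$ and $\pi_{r^*}$ be the two Gaussian densities of $\Pi Y$ on $H$. The map $U_\zeta$ sends $V_\zeta\cap\Omega$ isometrically onto $V_{\bar\zeta}\cap\Omega$, and $D$ is symmetric under conjugation. If $\psi$ is a function of the plot with $0\le\psi\le1$, then (13) yields
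$$E_{r^*}\psi\ge E_r[\psi1_G\Lambda],\qquad\Lambda(y)=\frac{\pi_{r^*}(U_\zeta y)\,j_{\bar\zeta}(U_\zeta y)}{\pi_r(y)\,j_\zeta(y)},\quad\zeta=\zeta(y).$$
Since $1-\Lambda\le|\log\Lambda|$, (8) gives
$$E_r\psi-E_{r^*}\psi\le O(\theta)+E_r[1_G|\log\Lambda|].\tag{14}$$

Let $y\in G\cap V_\zeta$, and write $g=g_{\check y}$. By (6), $j_\zeta(y)\le C/k^2$. By (9),
$$\frac{(U_\zeta y)^{\vee\,\prime}(\bar\zeta)}{\check y'(\zeta)}=\frac{g(\bar\zeta)}{g(\zeta)}\cdot\frac{\eta/n}{\sinh(\eta/n)}\cdot\frac{\sin(\xi/n)}{\sin(\bar\zeta/n)}.$$
Each factor is $1+O(\delta_\tau)$ and is bounded away from zero. The same is true of the two Gram determinants. Hence $|\log\{j_{\bar\zeta}(U_\zeta y)/j_\zeta(y)\}|\le C\delta_\tau$.

Write $y=P_\zeta m+\sigma_nz$ with $z\in V_\zeta$, and put $w_\zeta=U_\zeta^{-1}P_{\bar\zeta}m^*-P_\zeta m$. Then
$$\|y-m\|^2=\sigma_n^2\|z\|^2+\Delta^2,\qquad\|U_\zeta y-m^*\|^2=\|\sigma_nz-w_\zeta\|^2+\Delta^{*2}.$$
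By (12), $\|w_\zeta\|\le C\varrho$. Together with (11), this gives
$$|\log\Lambda(y)|\le|\langle z,w_\zeta\rangle|/\sigma_n+C\delta(1+\tau)^4.$$

On $V_\zeta$, the measure $\pi_r(y)\,dy$ is $(2\pi\sigma_n^2)^{-1}e^{-\Delta^2/2\sigma_n^2}$ times the law under which $z$ is standard Gaussian. Under that law, $E|\langle z,w_\zeta\rangle|\le\|w_\zeta\|$. A last application of (13) and (11) gives
$$E_r[1_G|\log\Lambda|]\le\frac{C\delta}{k^2\sigma_n^2}\int_D(1+\tau)^4e^{-\tau^2/C}\,d\zeta=O(\delta),$$
because $\tau=|\zeta-\zeta_0|/(k\sigma_n)$. Taking the supremum over $\psi$ in (14) proves (4). □

The next lemma supplies the risk bounds. Its lower bounds hold for all bandwidths at once, so they apply to random ones. Fix an infinitely differentiable $\chi\ge0$, supported in $J$ and not identically zero, and put $\chi_k(x)=\chi(x)\sin2\pi kx$.

**Lemma 6** *(a) If $\beta\ge1$ and $1\le t\le n$, then $R_n(1/t;\beta,L)\le C(t/n+t^{-2\beta})$.*

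*(b) Suppose $\|r\|_{(1)}\le M$ and $|\langle r,\chi_k\rangle|\ge c_1k^{-\beta}$, where $c_1>0$ and $k$ is large enough. Then, with probability at least $7/8$, $\ell_n(h,r)\ge C^{-1}k^{-2\beta}$ for all $h\ge1/k$.*

*(c) Suppose $\|r\|_{(1)}\le M$ and $n^\alpha\le t\le n^{1/3}$, where $\alpha>0$ and $n$ is large enough. Then, with probability at least $7/8$, $\ell_n(h,r)\ge C^{-1}t/n$ for all $h\le1/t$.*

*The constants and thresholds depend only on $\beta,L,M,c_1,\alpha$ and the fixed objects $K,J,\chi,\sigma$.*

PROOF: Write $Y=r+\sigma_nZ+O(1/n)$, where $Z$ is standard Gaussian on the space of all step functions.

(a) The pointwise variance is at most $\sigma_n^2\|K_h\|^2=O(t/n)$. For $x\in J$, the zero extension of $r$ differs from its Taylor polynomial at $x$, of degree $\lceil\beta\rceil-1$, by at most $C|u-x|^\beta$ at every real $u$. The kernel reproduces polynomials and has all absolute moments. So the bias is $O(h^\beta+1/n)$.

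(b) For $h\ge1/k$, the transform of $\hat r_h$ is supported in $[-k,k]$ and bounded by $\|Y\|$. On that interval $\check\chi_k=O(k^{-p})$ for every $p$. Hence $|\langle\hat r_h,\chi_k\rangle|\le Ck^{-\beta-1}\|Y\|$. By Markov's inequality, $\|Y\|\le C$ with probability at least $7/8$. On this event $|\langle\hat r_h-r,\chi_k\rangle|\ge c_1k^{-\beta}/2$, and the Cauchy–Schwarz inequality completes the argument.

(c) Put $g_l=\chi(x)\cos2\pi lx$ for $1\le l\le N=\lfloor ct/4\pi\rfloor$. For $h\le1/t$ we have $\lambda(hs)=1$ on $|s|\le ct$. So $\|K_h*g_l-g_l\|=O(t^{-p})$ for every $p$, and in particular this norm is $O(1/n)$. Thus, uniformly in $h$ and $l$,
$$\langle\hat r_h-r,g_l\rangle=\sigma_n\langle Z,g_l\rangle+O((1+\|Y\|)/n).$$
By Bessel's inequality, the sum of the squares of the left sides is at most $C\ell_n(h,r)$. The Gaussian variables $\langle Z,g_l\rangle$ have variances bounded away from zero, and their covariance matrix has bounded operator norm. Their sum of squares therefore has mean at least $N/C$ and variance $O(N)$. Chebyshev's inequality gives the claim. □

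PROOF OF THEOREM 2: The second inequality is Lemma 6(a). For the first, let $q=\lceil d/2\rceil$, and for $0<a\le1$ define
$$\phi_a(x)=\frac1{(2q)!\,\pi^{2q}}\,\frac{d^{2q}}{dx^{2q}}\big[e^{ax}\sin^{2q}\pi x\big].$$
This function is orthogonal to the polynomials of degree less than $2q$, and $\phi_a(0)=1$, $\phi_a(1)=e^a$. Each of its derivatives is bounded uniformly in $a$, so $\omega_k(\phi_a)=O(a+1/k)$. It is $e^{ax}$ times a trigonometric polynomial of period one and degree at most $q$. Hence $\check\phi_a(2\pi k+ia)=0$ for $k>q$.

Put $\phi_{a,k}=A_{2\pi k+ia}\phi_a$. By Theorem 1 we can fix $a_0\in(0,1]$, independent of $\beta$, such that the following holds for $a\le a_0$, large $k$, and small $k/\sqrt n$:
$$\mathrm{TV}(P_{n,\phi_a},P_{n,\phi_{a,k}})\le\frac14,\qquad\langle\phi_{a,k}-\phi_a,\chi_k\rangle\ge\frac a{Ck}.\tag{15}$$

Now take $a=a_0k^{1-\beta}$, which is at most $a_0$ because $\beta\ge1$. The differential equation in (5) gives $\|W_\zeta\|_{(l)}=O(k^l)$ for each integer $l$. Interpolation then gives $\|W_\zeta\|_{(\beta)}=O(k^\beta)$. Thus all the $\phi_a$, and these $\phi_{a,k}$, lie in a ball of radius $L_0(\beta,d)$. Since $\langle\phi_a,\chi_k\rangle=O(k^{-p})$ for every $p$, we also have, for large $k$,
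$$\langle\phi_{a,k},\chi_k\rangle\ge C^{-1}k^{-\beta}.\tag{16}$$

Given the rule, define
$$u_n=\inf\{u>0:\ P_{\phi_a}(1/\hat h_n\le u)\ge3/4\text{ for all }0<a\le a_0\},$$
with $\inf\emptyset=\infty$. Put $t_n=\min\{\max(u_n,1),n^{1/3}\}$. There are two cases.

Suppose first that $t_n\ge n^{1/(2\beta+1)}$, so that $t_n/n\ge t_n^{-2\beta}$. Then $u_n\ge t_n$, and some $a\le a_0$ satisfies $P_{\phi_a}(1/\hat h_n>t_n/2)>1/4$. By Lemma 6(c), the loss at $\phi_a$ is at least $C^{-1}t_n/n$ with probability at least $1/8$.

Suppose next that $t_n<n^{1/(2\beta+1)}$, so that $t_n^{-2\beta}>t_n/n$. Then $t_n<n^{1/3}$, and hence $u_n\le t_n$. Take $k=\lceil k_1t_n\rceil$ for a large constant $k_1=k_1(\beta)\ge2$, and let $a=a_0k^{1-\beta}$. The event $1/\hat h_n\le k$ has probability at least $3/4$ under $\phi_a$. Since $k=O(n^{1/3})$, (15) shows that it has probability at least $1/2$ under $\phi_{a,k}$. By (16) and Lemma 6(b), the loss at $\phi_{a,k}$ is at least $C^{-1}t_n^{-2\beta}$ with probability at least $3/8$. □

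PROOF OF COROLLARY 3: By Theorem 2, the maximum is at least a constant multiple of
$$\max\{t_n^{-2\beta_1}n^{2\beta_1/(2\beta_1+1)},\ t_nn^{-1/(2\beta_2+1)}\}.$$
This expression is smallest at $t_n=n^{\gamma+1/(2\beta_2+1)}$, where it equals $n^\gamma$. That value of $t_n$ lies between $n^{1/(2\beta_2+1)}$ and $n^{1/(2\beta_1+1)}$. Lemma 6(a) then shows that the nonrandom bandwidth $1/t_n$ attains the bound. □

PROOF OF THEOREM 4: Repeated integration by parts gives, for bounded $\operatorname{Im}s$ and large $|s|$,
$$is\,\check r_0(s)=e^{is}\{1-i/s+4/s^2+O(|s|^{-3})\}-\{1-2/s^2+O(|s|^{-3})\}.$$
Since $\omega_k(r_0)=O(1/k)$, there is a zero at $2\pi k+O(1/k)$. Taking logarithms shows that its imaginary part is $13/(8\pi^2k^2)+O(k^{-3})$.

Let $k_j=Q^j$, where $Q$ is a large integer, and let $\zeta_j$ be the zero near $2\pi k_j$. Until $Q$ is fixed below, the constants do not depend on it. Put $f_0=r_0$, and for $j\ge1$ put
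$$f_j=A_{\zeta_j}f_{j-1},\qquad v_j=f_j-f_{j-1}.$$
By (2), $\zeta_j$ is still a zero of $\check f_{j-1}$. Hence $|\check f_j|=|\check r_0|$ on $\mathbb R$, and $f_j(0)=f_j(1)=1$.

The coefficient $a_j=4\eta_j/\xi_j$ in (5) satisfies $a_j\asymp k_j^{-3}$. Thus
$$\|v_j\|_{(2)}\le Ck_j^{-1}(1+\|f_{j-1}\|_{(2)}),$$
and the norms $\|f_j\|_{(2)}$ are uniformly bounded. It follows that $\omega_{k_j}(f_{j-1})=O(1/k_j)$. By (3),
$$v_j=a_j\sin2\pi k_jx+O(k_j^{-4})\quad\text{uniformly}.\tag{17}$$
Differentiating (5) four times gives $\|v_j\|_{(4)}\le Ck_j+Ck_j^{-2}\|f_{j-1}\|_{(4)}$. By induction, $\|f_j\|_{(4)}$ and $\|v_j\|_{(4)}$ are $O(k_j)$. Interpolating with (17), we get $\|v_j\|_{(\beta)}=O(k_j^{\beta-3})$ for $\beta<3$.

So $r_1=\lim f_j$ exists in each of these norms, and $|\check r_1|=|\check r_0|$ on $\mathbb R$. Splitting $r_1=f_{j-1}+v_j+\sum_{l>j}v_l$ gives
$$\langle r_1,\chi_{k_j}\rangle=O(k_{j-1}k_j^{-4})+\frac{a_j}2\int\chi+O(k_j^{-4})+O(k_{j+1}^{-3})\ge C^{-1}k_j^{-3},\tag{18}$$
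provided $Q$ is large.

Let $j_n\ge0$ be the largest index with $k_{j_n}\le n^{1/4}$. Theorem 1 and the triangle inequality give
$$\mathrm{TV}(P_{n,r_0},P_{n,f_{j_n}})\le C\sum_{j=1}^{j_n}\Big(\frac1{k_j}+\frac{k_j}{\sqrt n}\Big)\le\frac CQ+Cn^{-1/4}.$$
Moreover $\|r_1-f_{j_n}\|_\infty=O(n^{-3/4})$. So the laws of the full data under $r_1$ and $f_{j_n}$ are at total variation distance $O(n^{-1/4})$. Fixing $Q$ large proves (i).

For (ii), put $t=n^y$. If $P_{r_0}(1/\hat h_n>t)\ge1/4$, Lemma 6(c) gives the first alternative. Otherwise (i) gives $P_{r_1}(1/\hat h_n\le t)\ge1/2$. Let $k$ be the first $k_j\ge t$, so that $k\le Qt$. Then (18) and Lemma 6(b) give the second alternative. □

PROOF OF THEOREM 5: The function $wr$ has compact support and bounded Hölder norm on the line. Jackson's inequality therefore gives $\|wr\|_{u,\infty}\le C_1u^{-\beta}$. Let $t^*$ be the smallest element of $\mathcal T$ with $C_1(t^*)^{-\beta}\le\sigma_n\sqrt{t^*}$. For large $n$ it exists, and $t^*\asymp n^{1/(2\beta+1)}$.

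Put $v=w(Y-r)=\sigma_nwZ+O(1/n)$, with $Z$ as in Lemma 6. The quantity $\|wZ\|_{0,2u}$ is a 1-Lipschitz function of $Z$, and its second moment is at most $2u/\pi$. By Gaussian concentration, outside an event of probability $O(n^{-4})$,
$$\|v\|_{0,2u}\le\sigma_n\sqrt u\quad\text{for all }u\in\mathcal T\cup\{t^*/c\}.$$

Assume these inequalities hold. Then $t^*$ satisfies the condition defining $\hat t$, so $\hat t\le t^*$. For $u\in\mathcal T$ with $\hat t\le u<t^*$, we have $\|wr\|_{u,2u}\le3\sigma_n\sqrt u$. Summing the squares gives $\|wr\|_{\hat t,\infty}^2\le Ct^*/n$. With $h=c/\hat t$, it follows that
$$\|K_h*(wY)-wr\|\le\|v\|_{0,t^*/c}+\|wr\|_{\hat t,\infty}\le C\sqrt{t^*/n}.$$

On $J$ we have $wr=r$, and $\hat r_h$ differs from $K_h*(wY)$ by $K_h*((1-w)Y)$. The last term is $O(h^p\|Y\|)$ for every $p$, because $1-w$ vanishes near $J$. Since $h\le n^{-\alpha}$, it is $O(\|Y\|/n)$.

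Finally, the loss never exceeds $2\|Y\|^2+2\|r\|^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(n^{-2})$ to the risk. □
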